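# Can the Director Imitate Every Enemy? A Short Proof That PA-AD Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of a reinforcement learning (RL) agent is measured against the strongest admissible perturbation of its observations. The PA-AD attack of Sun, Zheng, Liang and Huang searches for this perturbation with a "director", which picks a direction in the policy space, and an "actor", which moves the victim's policy as far as possible in that direction. Their main theorem states that an optimal director yields an optimal adversary. Its proof uses two auxiliary Markov decision processes (MDPs), Bellman optimality equations, and a boundary theorem derived from the geometry of value functions. This paper gives a proof that uses none of these. We show that a director who tosses a coin between two opposite directions can reproduce exactly the victim's behavior under any given adversary, so the best director is at least as strong as every adversary. The proof covers stochastic and deterministic victims and every attack budget.

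## 1 Introduction

An attacker who slightly perturbs the observations of an RL agent can greatly reduce its reward (Huang et al., 2017). Finding the strongest such attacker is itself an RL problem (Russo & Proutiere, 2019; Zhang et al., 2020), but its actions are observations, which may be entire images. Sun et al. (2022) replace it with the *Policy Adversary MDP (PAMDP)*, whose actions are directions in the victim's action simplex. Their Theorem 7 says that the resulting attack, *Policy Adversarial Actor Director (PA-AD)*, is still optimal.

The theorem needs a proof because the actor always goes as far as it can, and so discards the intermediate perturbations. We therefore ask:

**Why does the director lose nothing when the intermediate perturbations are discarded?**

The original answer locates an optimal adversary. It shows that one exists, moves it state by state to the "outermost boundary" of the admissible policies, and then finds a director that reaches it.

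Our answer is that **the director can imitate every adversary, optimal or not.** A discarded perturbation lies on the segment between the actor's responses to two opposite directions, and a biased coin between these directions recovers it. There is then no need to know where an optimal adversary lies, or how values depend on policies.

**Summary of Contributions**

**(1)** We prove an imitation lemma (Lemma 3), which involves neither the rewards nor the dynamics.

**(2)** We deduce the optimality of PA-AD (Theorem 4) by one comparison. The entire proof is Appendix A, and it invokes no result of MDP theory.

**(3)** We observe that the same proof applies to approximately optimal directors and to continuous state spaces.

## 2 Preliminaries and Notations

We work in the setting of Sun et al. (2022).

**The Victim.** Let $\mathcal M=\langle\mathcal S,\mathcal A,P,R,\gamma\rangle$ be a finite MDP with $\gamma\in(0,1)$. We take $|\mathcal A|\ge2$, since otherwise all adversaries have the same effect. In any MDP, a *policy* $\sigma$ assigns a distribution $\sigma(s)=\sigma(\cdot|s)$ over actions to each state. Averaging the transitions and rewards over $\sigma$ gives a matrix $P^\sigma$ and a vector $R^\sigma$. The *value* of $\sigma$ is its expected discounted reward,

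$$V^\sigma=\sum_{k\ge0}(\gamma P^\sigma)^kR^\sigma. \tag{1}$$

Inequalities between values are meant at every state, and a policy is *optimal* if its value is at least that of every policy.

Fix a policy $\pi$. On observing $x$, a *stochastic victim* samples its action from $\pi(x)$. A *deterministic victim* plays $\pi_D(x)=\operatorname{argmax}_a\pi(a|x)$, which we identify with a point mass. As in the original proof, this argmax is a single action. Appendix B.2 deals with ties.

**The Attacker.** In state $s$, the attacker shows the victim an observation from the $\ell_p$ ball $\mathcal B_\epsilon(s)$, where $\epsilon\ge0$. The true state is unchanged.

**Definition 1 (Optimal State Adversary).** Let $H_\epsilon$ be the set of maps $h$ with $h(s)\in\mathcal B_\epsilon(s)$ for all $s$. Under $h$, the victim executes the policy $\pi_h(s):=\pi(h(s))$, or $\pi_h(s):=\pi_D(h(s))$ if it is deterministic. The set of optimal adversaries is

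$$H_\epsilon^*:=\{h^*\in H_\epsilon: V^{\pi_{h^*}}\le V^{\pi_h}\text{ for all }h\in H_\epsilon\}.$$

**Definition 2 (PAMDP; Sun et al., 2022, Definition 6).** For a stochastic victim, let $\widehat{\mathcal A}=\{d\in[-1,1]^{|\mathcal A|}:\sum_i d_i=0\}$. With the Euclidean norm, the actor is

$$g(\widehat a,s)\in\operatorname*{argmax}_{x\in\mathcal B_\epsilon(s)}\|\pi(x)-\pi(s)\|\quad\text{subject to}\quad(\pi(x)-\pi(s))^{T}\widehat a=\|\pi(x)-\pi(s)\|\,\|\widehat a\|. \tag{G}$$

For a deterministic victim, let $\widehat{\mathcal A}=\mathcal A$. The actor maximizes the *margin* of the target action:

$$g(\widehat a,s)\in\operatorname*{argmax}_{x\in\mathcal B_\epsilon(s)}\Big(\pi(\widehat a|x)-\max_{a\ne\widehat a}\pi(a|x)\Big). \tag{GD}$$

In both cases, write $q(s,\widehat a)$ for the victim's action distribution on observing $g(\widehat a,s)$. The PAMDP is $\widehat{\mathcal M}=\langle\mathcal S,\widehat{\mathcal A},\widehat P,\widehat R,\gamma\rangle$, where

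$$\widehat P(s'|s,\widehat a)=\mathbb E_{a\sim q(s,\widehat a)}P(s'|s,a),\qquad \widehat R(s,\widehat a)=-\mathbb E_{a\sim q(s,\widehat a)}R(s,a).$$

The definition presupposes that the maxima are attained, as they are when the balls are finite, or compact with $\pi$ continuous. Any choice of maximizers is allowed.

**The Director.** A *director* is a policy $\nu$ of $\widehat{\mathcal M}$, and $\widehat V^\nu$ denotes its value. It induces the attack that samples $\widehat a\sim\nu(s)$ at each step and shows the victim $g(\widehat a,s)$ (Sun et al., 2022, Algorithm 1). Under this attack, the victim executes

$$\pi_\nu(s):=\mathbb E_{\widehat a\sim\nu(s)}\,q(s,\widehat a).$$

If $\nu$ is deterministic, the attack is the adversary $h_\nu(s):=g(\nu(s),s)$ in $H_\epsilon$, and $\pi_\nu=\pi_{h_\nu}$. The adversaries $h_\nu$ that come from optimal directors form the set $H^{\text{PA-AD}}$.

## 3 Understanding State Adversaries via Imitation

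In this section, we compare what directors and adversaries can make the victim do, without reference to rewards.

**A Coin Recovers the Discarded Perturbations.** Consider a state with two actions, where the victim plays the first with probability $0.5$. Suppose that attacks can change this probability to $0.4$, $0.6$ or $0.9$. The actor answers "up" with $0.9$ and "down" with $0.4$, and it never produces $0.6$. However, if the director says "up" with probability $2/5$, the victim plays the first action with probability $\frac25(0.9)+\frac35(0.4)=0.6$.

With more actions, the same picture appears on the line through $\pi(s)$ and $\pi_h(s)$.

**Lemma 3 (Imitation).** *For every $h\in H_\epsilon$, there is a director $\nu$ with $\pi_\nu=\pi_h$. It uses at most two actions at each state, and only one if the victim is deterministic.*

The proof is in Appendix A.1.

**Remarks.** (1) The set of action distributions that attacks can produce need not be convex or connected. (2) For a stochastic victim we use only unit directions, so the lemma also holds if $\widehat{\mathcal A}$ is restricted to unit vectors.

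## 4 PA-AD: Optimality by One Comparison

A director's value is the negative of the victim's value. An optimal director does at least as well as the imitator of any adversary, which gives the theorem of Sun et al. (2022).

**Theorem 4 (Optimality of PA-AD).** *Let $\mathcal M$, the stochastic or deterministic victim, and the budget $\epsilon\ge0$ be arbitrary. Every optimal policy $\nu^*$ of $\widehat{\mathcal M}$ satisfies*

$$V^{\pi_{\nu^*}}\le V^{\pi_h}\qquad\text{for all }h\in H_\epsilon.$$

*In particular, $H^{\text{PA-AD}}\subseteq H^*_\epsilon$.*

The proof is in Appendix A.2. The coin belongs only to the director with which $\nu^*$ is compared, so a deterministic $\nu^*$ gives a deterministic optimal adversary. For completeness, Appendix B.1 shows that optimal directors exist under the usual compactness condition, and that optimality among deterministic directors is enough. Appendix A uses neither fact.

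**Simplicity of the Proof.** The table lists the steps of the original proof and what takes their place.

| Step in Sun et al. (2022) | Here |
|---|---|
| Existence of an optimal adversary, through an auxiliary MDP with rewards $-\infty$ and its Bellman optimality equation (their Appendix D.1) | Not needed |
| The monotone interpolation lemma of Dadashi et al. (2019) | Not needed |
| The outermost boundary theorem, by recursively modifying an optimal adversary (their Appendix B.3) | Not needed |
| Transfer of optimality from the PAMDP to the auxiliary MDP (their Appendix D.2.1) | A point of a segment is an average of its endpoints |
| A second auxiliary MDP, a margin argument and a second transfer, for deterministic victims (their Appendix D.2.2) | The margin argument alone |

Avoiding the boundary also removes a degenerate case. Read literally, the definition in their Theorem 4 excludes from the boundary every policy that agrees with $\pi$ at some state, so the boundary is empty when $\epsilon=0$. Lemma 3 includes such policies.

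**Extending to Approximate Directors and Continuous Spaces.** A director within $\eta$ of the best value at a state induces an attack within $\eta$ of the strongest at that state. The proof also carries over to continuous state spaces, and to deterministic victims with continuous actions. Details are in Appendix B.3. Like the original theorem, these statements concern the exact actor and not its gradient-based approximations.

## 5 Related Work

**Optimal Attacks on Observations.** Russo & Proutiere (2019) and Zhang et al. (2020; 2021) formulate the optimal attack as an MDP. The PAMDP, the view of attacks as policy perturbations, and Theorem 4 are due to Sun et al. (2022), whose proof is the only earlier one we know. We keep two of its ingredients: giving the actor the direction $\pi_h(s)-\pi(s)$, and the margin argument. They apply these to a specially chosen optimal adversary. Our change is to mix in the opposite direction, which makes the construction work for every adversary.

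**Bellman Operators and Value Geometry.** Zhang et al. (2020, Theorem 2) and Liang et al. (2022) characterize the worst-case value as the fixed point of a contraction. Wang et al. (2022) simplify the value polytope theorem of Dadashi et al. (2019), and show that the extreme points of a rectangular uncertainty set determine the robust value space. These works suggest another route to Theorem 4, namely identifying the Bellman operators of the director and the adversary. That route still needs the geometry of the actor at one state, and it needs the fixed-point characterization of optimal values as well.

**Simulation by Randomization.** Matching a transition with a random mixture of other transitions is a classical idea. It underlies the probabilistic simulations of Segala & Lynch (1995) and the reduction of interval models to MDPs by Sen et al. (2006). Lemma 3 applies this idea to the PA-AD actor, for which two explicit actions suffice. Appendix B.1 is standard policy improvement (Howard, 1960), written with the performance difference identity (Kakade & Langford, 2002).

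## 6 Conclusion

PA-AD is optimal because its director can imitate every admissible adversary. This also gives a sufficient condition for other designs of the actor. The proof of Theorem 4 applies whenever, at each state, every action distribution that an attack can produce is an average of distributions that the actor produces.

# Appendix

## A The Complete Proof

### A.1 Proof of Lemma 3: The Director Imitates Every Adversary

We define $\nu(s)$ separately for each state $s$.

**Stochastic Victim.** The coordinates of $\pi_h(s)-\pi(s)$ sum to zero, so

$$\pi_h(s)=\pi(s)+td$$

for some $t\ge0$ and some unit vector $d\in\widehat{\mathcal A}$ (any one, if $t=0$). By the equality case of Cauchy–Schwarz, the constraint in (G) for $\widehat a=\pm d$ says that $\pi(x)-\pi(s)$ is a nonnegative multiple of $\widehat a$. Hence

$$q(s,d)=\pi(s)+\alpha d,\qquad q(s,-d)=\pi(s)-\beta d,\qquad\text{with }\alpha,\beta\ge0.$$

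The observation $h(s)$ is feasible in (G) for $\widehat a=d$, so $t\le\alpha$. Thus $-\beta\le t\le\alpha$, and $t=\lambda\alpha-(1-\lambda)\beta$ for some $\lambda\in[0,1]$. Let $\nu(s)$ choose $d$ with probability $\lambda$ and $-d$ otherwise. Then $\pi_\nu(s)=\pi(s)+td=\pi_h(s)$.

**Deterministic Victim.** Let $\nu(s)$ be the action $a=\pi_D(h(s))$. Its margin is positive at $h(s)$, and therefore also at the maximizer $g(a,s)$. So the victim plays $a$ on observing $g(a,s)$, that is, $\pi_\nu(s)=\pi_h(s)$. ∎

### A.2 Proof of Theorem 4: Optimality of PA-AD

For any director $\nu$, averaging the formulas of Definition 2 over $\widehat a\sim\nu(s)$ gives $\widehat P^\nu=P^{\pi_\nu}$ and $\widehat R^\nu=-R^{\pi_\nu}$. By (1),

$$\widehat V^\nu=-V^{\pi_\nu}. \tag{2}$$

Given $h\in H_\epsilon$, take $\nu$ from Lemma 3. Since $\nu^*$ is optimal,

$$V^{\pi_{\nu^*}}=-\widehat V^{\nu^*}\le-\widehat V^{\nu}=V^{\pi_\nu}=V^{\pi_h}.\qquad∎$$

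## B Extensions and Additional Details

Nothing in this appendix is used in Appendix A.

### B.1 Deterministic Directors and Existence

Let $K_s:=\{\pi_h(s):h\in H_\epsilon\}$. This set is compact if the victim is deterministic, if the ball is finite, or if the ball is compact and $\pi$ is continuous.

**Proposition 5.**

*(i) A director that is optimal among deterministic directors is optimal.*

*(ii) Let $\nu^*$ be optimal. Draw one action from $\nu^*(s)$ for each $s$ and keep it forever. The resulting deterministic director is almost surely optimal, so its adversary lies in $H_\epsilon^*$.*

*(iii) If every $K_s$ is compact, a deterministic optimal director exists.*

*Proof.* For a policy $\sigma$ of $\mathcal M$ and an action distribution $p$, put

$$D_\sigma(s,p):=\mathbb E_{a\sim p}\Big[R(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\sigma(s')\Big]-V^\sigma(s).$$

This is affine in $p$ and vanishes at $p=\sigma(s)$. For another policy $\tau$, let $\delta(s):=D_\sigma(s,\tau(s))$. Then $\delta=R^\tau-(I-\gamma P^\tau)V^\sigma$, so (1) gives

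$$V^\tau-V^\sigma=\sum_{k\ge0}(\gamma P^\tau)^k\delta. \tag{3}$$

In particular:

$(*)$ If $D_\sigma(s,p)<0$, then replacing $\sigma(s)$ by $p$ strictly lowers the value at $s$ and raises it nowhere.

(i) Let $\sigma$ be the victim's policy under the given director. By $(*)$ and (2), $D_\sigma(s,q(s,\widehat a))\ge0$ for all $s$ and $\widehat a$. Averaging over any director $\nu$ and applying (3) gives $V^{\pi_\nu}\ge V^\sigma$.

(ii) Let $\sigma=\pi_{\nu^*}$. Again $(*)$ gives $D_\sigma(s,q(s,\widehat a))\ge0$. Its mean over $\widehat a\sim\nu^*(s)$ is $D_\sigma(s,\sigma(s))=0$, so it vanishes almost surely. By (3), the drawn director almost surely has the same value as $\nu^*$.

(iii) The continuous function $\sigma\mapsto\sum_sV^\sigma(s)$ attains its minimum on $\prod_sK_s$, at a policy of the form $\sigma=\pi_h$. By $(*)$, $D_\sigma(s,\cdot)\ge0$ on $K_s$, which contains every $q(s,\widehat a)$. As in (i), $V^{\pi_\nu}\ge V^\sigma$ for every director $\nu$. The imitator of $h$ attains equality, so it is optimal. Now apply (ii). ∎

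### B.2 Ties for a Deterministic Victim

Suppose that $\pi(\cdot|x)$ may have several maximizers, and that $\pi_D(x)$ is a fixed choice among them. Let the actor break its own ties in favor of the target: among the maximizers in (GD), it returns one at which the victim plays $\widehat a$, if there is one.

Lemma 3, and hence Theorem 4, then still holds. Indeed, $a=\pi_D(h(s))$ has nonnegative margin at $h(s)$. If the maximal margin is positive, the victim plays $a$ at every maximizer. If it is zero, then $h(s)$ is itself a maximizer at which the victim plays $a$, and the actor's rule applies.

Some convention on ties is necessary for the statement to be true. Take three states, each lying in all three balls, and three actions, with

$$\pi(s_1)=(\tfrac12,\tfrac12,0),\qquad\pi(s_2)=(0,\tfrac12,\tfrac12),\qquad\pi(s_3)=(0,0,1).$$

Let the victim break ties toward the smaller index. Let action 2 have reward $-1$ and the other actions reward $0$. Then (GD) allows the actor to answer the targets $1,2,3$ with $s_1,s_1,s_3$. With this actor, every director leaves the victim with value $0$, while the adversary $h\equiv s_2$ gives it value $-1/(1-\gamma)$.

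### B.3 Approximate Directors and Continuous Spaces

**Approximate Directors.** Suppose that $\widehat V^{\mu}(s)\ge\widehat V^\nu(s)-\eta$ for all directors $\nu$. Taking $\nu$ to be the imitator of $h$ and using (2) gives $V^{\pi_\mu}(s)\le V^{\pi_h}(s)+\eta$ for every $h\in H_\epsilon$.

**Continuous States.** Let $\mathcal S$ be a measurable space, $P$ a transition kernel, and $R$ bounded and measurable. Take the victim, the actor, the directors and the adversaries to be measurable. Equations (1) and (2) hold with kernels in place of matrices. In Appendix A.1, use one fixed $d$ whenever $t=0$, and set $\lambda=(t+\beta)/(\alpha+\beta)$, or $\lambda=1$ if $\alpha+\beta=0$. The imitator is then measurable, and the proof is unchanged.

**Continuous Actions.** For a deterministic victim with actions in a Euclidean space, the actor of Sun et al. (2022, Appendix C.3) minimizes $\|\pi_D(x)-\widehat a\|$ over $x\in\mathcal B_\epsilon(s)$. For the target $\nu(s)=\pi_D(h(s))$, the minimum is zero. Hence $\pi_\nu=\pi_h$, and Appendix A.2 applies under the same boundedness and measurability conditions.
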